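# Universal Online Learning with Missing Labels: an Optimistically Universal Rule for All Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study universal online learning when labels are revealed only on a prescribed set of times, which can be arbitrarily sparse, while errors are counted at every step. We treat all time-homogeneous Markov chains, and so all measurable dynamical systems, without any assumption of stationarity, ergodicity or continuity. For every label schedule we characterize the chains under which all measurable targets can be learned in the weak sense. We construct one capped nearest neighbor rule that succeeds under all of them, without knowing the chain or the future of the schedule. We also show that the characterization has no almost sure analogue, even for a rotation of the circle. For general processes and infinitely many labels, the characterization and the existence of an optimistically universal rule each hold exactly when the missing labels have density zero.

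## 1 Introduction

A learner observes a process $\mathbb X=(X_t)_{t\ge1}$ and predicts $Y_t=f^*(X_t)$ at each step, where $f^*$ is an unknown measurable function. Blanchard [4] solved this problem when each prediction is followed by its label. A process allows vanishing average loss for all $f^*$ exactly when it visits sublinearly many cells of each countable partition, and the single rule 2C1NN succeeds under every such process.

Here $Y_t$ is revealed only when $t$ belongs to a set $L\subset\mathbb N$ that the learner does not choose. This is the position of someone who records the state of a system continuously but can rarely measure the quantity of interest. We ask which pairs $(\mathbb X,L)$ allow universal learning, and whether one rule succeeds for all of them.

**Motivation and related work.** Hanneke [11] proposed to assume only that learning is possible, and called a rule *optimistically universal* if it needs no further assumption. After [4], such rules were obtained for adversarial responses [6] and contextual bandits [5], and studied for general concept classes [12]. The ordinary nearest neighbor rule is consistent under doubling and domination assumptions [8]. In these works the learner receives feedback at every step. The inductive and self-adaptive protocols of [11] do withhold labels, but only after a long, fully labeled initial segment.

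A general schedule removes both sources of information. The learner cannot monitor its errors, and the labeled inputs can have frequencies unrelated to those of the whole process. The rule 2C1NN lets each label serve two new inputs, so it runs out of sparse labels. Yet the cap is what stops a negligible set from causing many errors, as happens for the ordinary rule in [4]. The caps must therefore be large, unequal and adapted to an unknown process.

**Contributions.** We show that for Markov chains, suitable caps can be learned from the unlabeled inputs whenever learning is possible at all. Our rule replays the schedule on shifted pieces of the trajectory and fits weights that make the labeled points representative. The analysis shows that learnability forces a form of stationarity on the chain, and then obtains the weights by duality. For the lower bounds, the usual random labelings of a partition cannot work, because our examples satisfy the partition condition. We use Baire's theorem and a Hamming code instead.

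**Outline of the paper.** Sections 2 and 3 give the setup and the results. Section 4 treats strong consistency. Section 5 defines the rule and analyzes its weights for stationary chains, and Section 6 removes stationarity. Section 7 treats general processes, and Section 8 lists open questions.

## 2 Formal setup and preliminaries

**Instance and value spaces.** The space $(\mathcal X,\rho)$ is a separable metric space with its Borel sets. As in [4], $(\mathcal Y,\ell)$ is a separable near-metric space: $\ell$ is symmetric, vanishes exactly on the diagonal, and satisfies $\ell(y,y')\le c_\ell(\ell(z,y)+\ell(z,y'))$. We assume $0<\sup\ell<\infty$. Binary classification means $\mathcal Y=\{0,1\}$ with the 0–1 loss.

**Schedules and consistency.** A *schedule* is a deterministic set $L\subset\mathbb N$. A rule computes $\hat Y_t$ measurably from $X_1,\dots,X_t$, the pairs $(s,Y_s)$ with $s\in L$ and $s<t$, and an independent random seed. Put
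$$\mathcal L_T(f^*)=\frac1T\sum_{t\le T}\ell(\hat Y_t,f^*(X_t)).$$
The rule is *weakly universally consistent* under $(\mathbb X,L)$ if $\mathbb E\mathcal L_T(f^*)\to0$ for every measurable $f^*$. It is *strongly* so if $\mathcal L_T(f^*)\to0$ almost surely for every such $f^*$. The pair $(\mathbb X,L)$ is weakly or strongly *learnable* if a corresponding rule exists. That rule may depend on $L$ and on the law of $\mathbb X$.

**Markov chains.** A Markov chain is always time-homogeneous, with an arbitrary kernel $P$ and an arbitrary initial law. This includes i.i.d. sequences and all systems $X_{t+1}=F(X_t)$ with $F$ measurable.

**The partition condition.** For a countable measurable partition $\mathcal P$, let $\mathcal P(x)$ be the cell of $x$, and put
$$U_T(\mathcal P)=\big|\{t\le T:\ X_s\notin\mathcal P(X_t)\text{ for all }s\in L,\ s<t\}\big|.$$

**Condition SUV** (sublinear unlabeled visits). *For every countable measurable partition $\mathcal P$, $\mathbb E\,U_T(\mathcal P)=o(T)$.*

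For $L=\mathbb N$ this is the condition WSMV of [4]. Its necessity follows from the argument of [11].

**Proposition 1.** *Every weakly learnable pair satisfies SUV.*

*Proof.* Fix $y_0\ne y_1$, and give each cell of $\mathcal P$ an independent uniform value in $\{y_0,y_1\}$. At a time counted by $U_T$, the value is conditionally independent of the prediction. So the average of $\mathbb E\mathcal L_T$ over these targets is at least $\ell(y_0,y_1)\,\mathbb EU_T/(2c_\ell T)$. This average tends to zero by dominated convergence. ∎

**Lemma 2.** *Suppose that all $X_t$ have the same law, and that each set of positive measure almost surely contains some $X_s$ with $s\in L$. Then SUV holds.*

*Proof.* Finitely many cells of positive measure carry mass $1-\epsilon$. The probability that time $t$ is counted is at most $\epsilon$ plus the probability that one of these cells has no label before $t$. The latter tends to zero. ∎

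**Notations.** Put $\lambda=\sum_t2^{-t}\,\mathrm{Law}(X_t)$. A time $t$ is *fresh* if $X_t\ne X_s$ for all $s\in L$ with $s<t$. Fix a countable base of the topology, and let $\mathcal C_i$ be the partition generated by its first $i$ sets. These partitions are nested, $|\mathcal C_i|\le2^i$, and $\operatorname{diam}\mathcal C_i(x)\to0$ for every $x$. Write $\mathcal C=\bigcup_i\mathcal C_i$.

## 3 Main results

Our rule is the *adaptively capped 1-nearest neighbor* rule, AC1NN. It is deterministic, and it uses the labels only by copying one of them.

**Theorem 3.** *For every schedule $L$ and every Markov chain $\mathbb X$, if some rule is weakly universally consistent under $(\mathbb X,L)$, then AC1NN is.*

**Theorem 4.** *For every schedule $L$ and every Markov chain $\mathbb X$, the pair $(\mathbb X,L)$ is weakly learnable if and only if it satisfies SUV.*

For a stationary ergodic chain, Lemma 2 and Birkhoff's theorem reduce SUV to a simple statement: every set of positive measure almost surely receives at least one label. No condition on the frequency of the labels is needed. For example, AC1NN learns under a mixing system from any infinite schedule, and under an irrational rotation by $\alpha$ as soon as $\{s\alpha:s\in L\}$ is dense modulo 1.

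With full feedback, the almost sure version of the condition characterizes strong learning [4]. With missing labels this fails for a very simple chain.

**Theorem 5.** *Let $\alpha$ be irrational and $X_t=\theta+t\alpha$ on $\mathbb R/\mathbb Z$, with $\theta$ uniform. Let $L=\{2^i:i\ge0\}$. Then $(\mathbb X,L)$ is not strongly learnable for binary classification. However, for almost every $\alpha$ it is weakly learnable, and $U_T(\mathcal P)=o(T)$ almost surely for every $\mathcal P$.*

The Markov assumption cannot be dropped either.

**Theorem 6.** *Let $L$ be infinite. If $L$ has density one, then SUV characterizes weak learnability for all processes, and one rule is weakly universally consistent under all learnable processes. Otherwise both statements fail for binary classification on $[0,1]$. The second fails already for processes with independent terms.*

## 4 On strong consistency with missing labels

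We begin with a uniform boundedness principle for learning rules.

**Lemma 7.** *Consider binary classification, with all $X_t$ of law $\lambda$. Suppose that a weakly (resp. strongly) universally consistent rule exists. For each $\epsilon>0$, there are such a rule, a number $\delta>0$ and a time $T_*$ such that, whenever $\lambda(A)\le\delta$,*
$$\sup_{T\ge T_*}\mathbb E\mathcal L_T(\mathbf 1_A)\le\epsilon\qquad\Big(\text{resp. }\ \mathbb E\sup_{T\ge T_*}\mathcal L_T(\mathbf 1_A)\le\epsilon\Big).$$

*Proof.* Measurable sets modulo null sets form a complete metric space for the distance $\lambda(A\triangle A')$. The runs for $A$ and $A'$ agree up to time $T$, except with probability at most $T\lambda(A\triangle A')$. Hence, for each $T_*$, the sets satisfying the inequality form a closed family.

By consistency these families cover the space. By Baire's theorem one of them contains a ball, centered at some $A_0$. Modify the rule by adding $\mathbf 1_{A_0}(X_t)$ modulo 2 to each label it receives and each prediction it makes. Its new loss on $A$ is its old loss on $A\triangle A_0$. ∎

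Ergodic averages along lacunary times are known to diverge [1]. We must defeat every rule, so we construct a small set whose labels coincide exactly, for a long time, with those of a large set. The Hamming code plays the same role as in the hat puzzle [10].

*Proof of Theorem 5.* For almost every $\alpha$, the sequence $2^i\alpha$ is dense. Fix such an $\alpha$. Let $\lambda(A)>0$, and let $B$ be the set of $\theta$ for which $A$ receives no label. The continuous function $z\mapsto\lambda(B\cap(A-z))$ vanishes on a dense set and has integral $\lambda(A)\lambda(B)$. Thus $\lambda(B)=0$. Lemma 2 and Theorem 4 give weak learnability. Birkhoff's theorem, applied to the complement of finitely many cells, gives $U_T(\mathcal P)=o(T)$ almost surely.

Now let $\alpha$ be any irrational, and suppose that strong learning is possible. Take the rule of Lemma 7 with $\epsilon=1/64$ and $\delta\le1/64$. Let $R_T$ be the fraction of ones among its first $T$ predictions. Since $R_T\le\mathcal L_T(\mathbf 1_A)+\frac1T\sum_{t\le T}\mathbf 1_A(X_t)$, Markov's inequality and the maximal ergodic inequality give
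$$\mathbb P\Big(\sup_{T\ge T_*}R_T>\tfrac14\Big)\le\tfrac14\quad\text{for every target }\mathbf 1_A\text{ with }\lambda(A)\le\delta. \tag{1}$$
For a target set of measure $1/2$, consistency gives $R_T\to1/2$ almost surely.

**Step 1: choice of scales.** Fix $d$ with $2^{-d}<\delta$. Let $w_1,\dots,w_N$ be the nonzero vectors of $\mathbb F_2^d$, and put $\eta=1/(40N)$. Write $h=\mathbf 1_{[1/2,1)}$, and let $\|\cdot\|$ be the distance to $0$ on the circle. Starting from $e_0=0$, make the following choices in order, for $j=1,\dots,N$.

- Choose an integer $k_j\ge1$ with $2^{e_{j-1}}\|k_j\alpha\|\le\eta$. Put $g_{j,c}(x)=h(k_jx+c)$.
- Choose $T_j\ge\max(T_*,2^{e_{j-1}})$ such that $\mathbb P(R_{T_j}\le1/4)\le\eta$ under the target $g_{j,c}$, where $c$ is uniform and independent. This is possible by dominated convergence.
- Choose an integer $e_j$ with $T_j2^{-e_j}\le\eta$, and $\beta_j\in2^{-e_j}\mathbb Z$ with $\|\beta_j-k_j\alpha\|\le2^{-e_j}$.

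**Step 2: artificial labels.** Let $V_1,\dots,V_N$ be independent uniform points, independent of $\theta$ and the seed. Give the rule the labels
$$y_t=\mathbf 1\Big\{\sum_jh(V_j+t\beta_j)\,w_j=0\Big\},\qquad t\in L.$$
Put $c_j=V_j-k_j\theta$, which is uniform and independent of $\theta$ and the seed. We have $\mathbb P(h(V_j+a)\ne h(V_j+a'))=2\|a-a'\|$, and the elements of $L\cap[1,T]$ sum to less than $2T$. So, with probability at least $1-N(4\eta+4\eta+2\eta)=3/4$, the following hold for all $j$:

- (a) $h(V_j+t\beta_j)=h(V_j+tk_j\alpha)$ for all $t\in L$ with $t\le T_j$;
- (b) $h(V_j+tk_j\alpha)=h(V_j)$ for all $t\in L$ with $t\le2^{e_{j-1}}$;
- (c) $R_{T_j}>1/4$ under both targets $g_{j,c_j}$ and $g_{j,c_j+1/2}$.

The vector $\sum_jh(V_j)w_j$ is uniform, so it equals some $w_J$ with probability $1-2^{-d}$. Work on the intersection of these events, which has probability greater than $1/2$.

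Let $\chi_j(t)=h(V_j+t\beta_j)+h(V_j)$ modulo 2. For $t\in L$, it vanishes unless $2^{e_{j-1}}<t<2^{e_j}$. This follows from (a), (b) and the fact that $t\beta_j$ is an integer when $t\ge2^{e_j}$. Thus at most one $\chi_j(t)$ is nonzero for each $t\in L$, and
$$y_t=\mathbf 1\Big\{\sum_j\chi_j(t)w_j=w_J\Big\}=\chi_J(t).$$
By (a), up to time $T_J$ these are the labels of $g_{J,c}$ with $c=c_J+h(V_J)/2$. By (c), the artificial labels therefore give $\max_jR_{T_j}>1/4$ with probability greater than $1/2$.

**Step 3: a true target.** Choose integers $M_j$ and pass to a limit in which $M_1\to\infty$, $M_{j+1}/M_j\to\infty$ and $M_j\alpha\to\beta_j$ modulo 1. Let
$$A=\Big\{x:\sum_jh(M_jx)\,w_j=0\Big\}.$$
Every fixed nonzero integer combination of the $M_j$ tends to infinity in absolute value. By the Riemann–Lebesgue lemma, $(M_j\theta)_j$ converges in law to $(V_j)_j$. The same holds conditionally on any fixed event of positive probability determined by $\theta$ and the seed. In particular $\lambda(A)\to2^{-d}$.

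The label $\mathbf 1_A(X_t)$ is obtained from $y_t$ by replacing $(V_j,\beta_j)$ with $(M_j\theta,M_j\alpha)$. The function $h$ is continuous almost everywhere, and there are finitely many label vectors up to time $T_N$. Summing over these vectors, $\mathbb P(\max_jR_{T_j}>1/4)$ under the target $\mathbf 1_A$ converges to its value under the artificial labels. This contradicts (1). ∎

## 5 An optimistically universal learning rule

The rule works in epochs $(n,2n]$, for $n=1,2,4,\dots$. At the start of an epoch it assigns weights to the times in $L\cap[1,n]$. There are two kinds of weights, according to whether the chain has recently repeated a point.

**Periodic weights.** For an integer $d\ge1$, put $W^{n,d}_s=1/|L\cap[1,n]\cap(s+d\mathbb Z)|$. Their sum is at most $d$.

**Learned weights.** Let $m\ge1$ be the largest integer with $4^m+m\le n$. If there is none, all learned weights are zero. Put $N=4^m$ and $\eta=m^{-3}$.

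A *plan* is a family $v=(v_s)_{s\in L\cap[1,m]}$ of nonnegative functions on $\mathcal X$, constant on the cells of $\mathcal C_m$, with $\sum_sv_s\le1$. It gives weight $v_s(X_s)$ to time $s$. The constraint comes from multiple importance sampling [18]: if all $X_s$ have law $\mu$, the expected weight falling in a set $B$ is at most $\mu(B)$. Viewed as arrays, the plans form a compact convex set $\mathcal V_m$ on which $\|v\|_2^2\le2^m$.

The discrepancy of a plan on $x=(x_1,\dots,x_m)$ is
$$D(v;x)=\sum_{i=1}^m2^{-i}\sum_{c\in\mathcal C_i}\Big|\sum_{s\in L\cap[1,m]}v_s(x_s)\mathbf 1_c(x_s)-\frac1m\sum_{s=1}^m\mathbf 1_c(x_s)\Big|.$$
It is convex in $v$. Its subgradient, computed with $\operatorname{sign}(0)=0$, has at most $m$ nonzero entries, each in $[-1,1]$. A *step on $x$* subtracts $\eta$ times this subgradient and takes the Euclidean projection on $\mathcal V_m$. It moves the plan by at most $\eta\sqrt m$.

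Let $Z_u=(X_{u+1},\dots,X_{u+m})$. For $0\le k<N$, let $v^k$ be obtained from the zero plan by steps on $Z_k,Z_{k-1},\dots,Z_1$, in this order. Put
$$\bar v=\frac1N\sum_{k<N}v^k,\qquad W_s^{n,\infty}=\bar v_s(X_s)\ \text{ for }s\le m,\qquad W_s^{n,\infty}=0\ \text{ for }s>m.$$

> **Algorithm 1: AC1NN.** Predict a default value at time 1. Then, for $n=1,2,4,\dots$:
>
> 1. Let $p_n=\min\{t-s:\ n/2<s<t\le n,\ X_s=X_t\}$, with $\min\emptyset=\infty$. Put $W_s=W_s^{n,p_n}$.
> 2. Discard all old tickets, and give $\lceil2nW_s\rceil$ tickets to each $s\in L\cap[1,n]$.
> 3. For $t=n+1,\dots,2n$: if $t$ is not fresh, output the stored label of $X_t$. Otherwise let $\phi(t)$ minimize $\rho(X_t,X_s)$ among the $s$ that hold a ticket, with ties broken by index. Output $Y_{\phi(t)}$ and spend one ticket of $\phi(t)$. If no ticket remains, output the default value.

### 5.1 Two properties of the rule

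The first lemma shows that spending tickets greedily does little harm. It adapts the tree arguments for online transportation [13, 2] and for 2C1NN [4].

**Lemma 8.** *Suppose that all but $b$ fresh times of an epoch can be assigned disjoint pairs of tickets, located within distance $r$ of their inputs. Then, for each $j\ge0$, all but $2b+2^{-j}n$ fresh times spend a ticket at distance less than $2^{j+1}r$.*

*Proof.* Let $\Delta(t)\in[0,\infty]$ be the distance from $X_t$ to the tickets left at the end of the epoch. If it is finite, then $t$ spends a ticket within distance $\Delta(t)$. Let $I_j$ be the set of fresh times with $\Delta(t)>(2^{j+1}-1)r$.

Let $j\ge1$, and let $t\in I_j$ have an assigned pair. Both of its tickets are spent. If $t'$ spends one of them, the triangle inequality gives $\Delta(t)\le r+2\Delta(t')$, so $t'\in I_{j-1}$. Different tickets are spent by different times. Hence $2(|I_j|-b)\le|I_{j-1}|$. Since $|I_0|\le n$, the claim follows by induction. ∎

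The second lemma shows that the fitted plan is nearly optimal, and that fitting it does not destroy a domination condition of Stone's type [16]. Averaging over starting times is a standard device in stationary prediction; see [15].

**Lemma 9.** *Let $\mathbb X$ be stationary with marginal $\mu$.*

1. *For every measurable $B$, $\ \mathbb E\sum_sW_s^{n,\infty}\mathbf 1_B(X_s)\le4\mu(B)$.*
2. *For every shift-invariant event $E$ and every $v\in\mathcal V_m$,*
$$\mathbb E[\mathbf 1_ED(\bar v;Z_0)]\le\mathbb E[\mathbf 1_ED(v;Z_0)]+m^32^{-m}+m^{-2}.$$

*Proof.* Consider a single run from zero on $Z_{N-1},Z_{N-2},\dots,Z_0$, and let $z^k$ be its plan after $k$ steps. By stationarity, $(v^k,Z_0,\mathbf 1_E)$ has the same law as $(z^k,Z_{N-1-k},\mathbf 1_E)$.

The expectation in the first claim is therefore
$$\frac1N\sum_{q=1}^{N+m-1}\mathbb E\Big[\mathbf 1_B(X_q)\sum_{(k,s):\ N-1-k+s=q}z^k_s(X_q)\Big].$$
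In the inner sum, each $s$ occurs at most once and the indices $k$ differ by less than $m$. Comparing all the $z^k$ with one of them bounds this sum by $1+m\cdot m\eta\sqrt m\le2$. The first claim follows.

The regret bound for projected subgradient descent [19] gives, on every path,
$$\sum_{k<N}\big[D(z^k;Z_{N-1-k})-D(v;Z_{N-1-k})\big]\le\frac{\|v\|_2^2}{2\eta}+\frac{\eta Nm}2.$$
Multiply by $\mathbf 1_E/N$, take expectations, and use the convexity of $D$. ∎

### 5.2 The weights under a stationary chain

We work on the path space $\mathcal X^{\mathbb N}$, with shift $\Theta$. In this subsection, probabilities refer to the law $\mathbb P_\mu$ of the chain started from an invariant probability $\mu$.

Let $\mathcal F_k=\sigma(X_t:t\ge k)$ and $\mathcal T=\bigcap_k\mathcal F_k$. Let $\mathcal I_d\subset\mathcal T$ be the $\sigma$-algebra of $\Theta^d$-invariant events, and put $\mathcal I=\mathcal I_1$. Let $\pi(A)$ be the upper frequency of visits to $A$. By Birkhoff's theorem it is almost surely a limit, equal to $\mathbb P(X_1\in A\mid\mathcal I)$. Finally, let $p\in\mathbb N\cup\{\infty\}$ be the least $d$ such that $X_s=X_{s+d}$ for infinitely many $s$. It is $\mathcal I$-measurable.

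**Lemma 10.**

1. *Every bounded $\mathcal I_d$-measurable variable is almost surely a function of $X_1$.*
2. *For every bounded variable $g$, $\ \mathbb E[g\mid X_s]\to\mathbb E[g\mid\mathcal T]$ almost surely.*
3. *Almost surely, $p_n=p$ for all large $n$, and all $X_t$ are distinct if $p=\infty$.*
4. *Almost surely, for every $y\in\mathcal X$, the upper density of $\{t:0<\rho(X_t,y)<r\}$ tends to zero as $r\to0$.*

*Proof.* (1) Write $\mathbb E[g\mid X_1]=h(X_1)$. Then $h(X_{jd+1})=\mathbb E[g\mid X_1,\dots,X_{jd+1}]$ tends to $g$ in $L^1$. By stationarity, $\|h(X_{jd+1})-g\|_1$ does not depend on $j$, so it is zero.

(2) By the Markov property, $\mathbb E[g\mid X_s]=\mathbb E\big[\mathbb E[g\mid X_1,\dots,X_s]\mid\mathcal F_s\big]$. If $\xi_s\to\xi$ almost surely and boundedly, then $\mathbb E[\xi_s\mid\mathcal F_s]\to\mathbb E[\xi\mid\mathcal T]$ almost surely [3, Theorem 2]. Apply this to $\xi_s=\mathbb E[g\mid X_1,\dots,X_s]$.

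(3) By Birkhoff's theorem, almost surely, an equality $X_s=X_{s+d}$ that occurs for one $s$ occurs with a positive limiting frequency.

(4) Pass to the completion of $\mathcal X$. By ergodic decomposition it suffices to treat an ergodic law, with marginal $\nu$ say. Almost surely, the empirical measures converge weakly to $\nu$, and the frequency of each atom converges to its mass. The upper density is then at most $\nu\{x:\rho(x,y)\le r\}-\nu\{y\}$ for all $y$ and $r$. ∎

The next proposition is the central step. It turns the qualitative fact that sets receive labels into representative weights. Tsirelson [17] uses a related duality to select uniformly distributed points from random countable sets. Define the tail event
$$\mathrm{Hit}(A)=\{\pi(A)=0\}\cup\{X_s\in A\text{ for infinitely many }s\in L\}.$$

**Proposition 11.** *Let $E_0\subset\{p=\infty\}$ be a tail event. Suppose that, for each measurable $A$, $\mathrm{Hit}(A)$ holds almost surely on $E_0$. Then, for all $c\in\mathcal C$ and $k\ge1$,*
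$$\sum_{s\ge k}W_s^{n,\infty}\mathbf 1_c(X_s)\to\pi(c)\quad\text{in probability on }E_0.$$

*Proof.* Let $E=\{\mathbb P(E_0\mid\mathcal I)>0\}$. This invariant event contains $E_0$ up to a null set.

**Step 1: $\mathrm{Hit}(A)$ holds almost surely on $E$.** Fix $j\ge1$ and put $h(x)=P^j(x,A)$. Lemma 10(1) gives $\mathbb E[h(X_1)\mid\mathcal I]=\pi(A)$. So, where $\pi(A)>0$, there is a rational $\gamma>0$ with $\pi(\{h>\gamma\})>0$. On $E_0$ we then have $h(X_s)>\gamma$ for infinitely many $s\in L$.

Apply the conditional Borel–Cantelli lemma along each residue class modulo $j$. It gives $X_{s+j}\in A$ for infinitely many $s\in L$. Hence $\Theta^j\omega\in\mathrm{Hit}(A)$ for almost every $\omega\in E_0$ and all $j$.

By Birkhoff's theorem, $\mathbb P(\mathrm{Hit}(A)^c\mid\mathcal I)=0$ almost surely on $E_0$. This variable is invariant, so it also vanishes almost surely on $E$.

**Step 2: a dual inequality.** Let $g$ be bounded and vanish off $E$. Write $\mathbb E[g\mid X_s]=g_s(X_s)$. By Lemma 10(1), there is a function $\bar g$ with $\mathbb E[g\mid\mathcal I]=\bar g(X_t)$ almost surely for all $t$. We claim that
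$$\sup_{s\in L}g_s^+\ge\bar g\qquad\mu\text{-almost everywhere}, \tag{2}$$
where an empty supremum is zero.

Otherwise $A=\{\sup_{s\in L}g_s^+<a<\bar g\}$ has positive measure for some $a>0$. The invariant event $I=\{\pi(A)>0\}$ then has positive probability. On $I$ the path visits $A$, so $\mathbb E[g\mid\mathcal I]>a$ there. In particular $I\subset E$ up to a null set.

By Step 1, on $I$ we have $g_s(X_s)<a$ for infinitely many $s$. Lemma 10(2) gives $\mathbb E[g\mid\mathcal T]\le a$ on $I$. So $\mathbb E[g\mathbf 1_I]$ is both greater than and at most $a\,\mathbb P(I)$. This contradiction proves (2).

**Step 3: good plans exist.** Fix $c\in\mathcal C$. Let $\mathcal K$ be the convex set of variables $\mathbf 1_E\sum_{s\in L}v_s(X_s)$, where the $v_s\ge0$ are measurable, finitely many are nonzero, and $\sum_sv_s\le\mathbf 1_c$. For $g$ as in Step 2,
$$\sup_{\xi\in\mathcal K}\mathbb E[g\xi]=\int_c\sup_{s\in L}g_s^+\,d\mu\ \ge\ \int_c\bar g\,d\mu=\mathbb E[g\,\pi(c)].$$
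By the Hahn–Banach theorem, $\mathbf 1_E\pi(c)$ lies in the $L^1$ closure of $\mathcal K$.

Fix $i$ and add such approximations over $c\in\mathcal C_i$. We obtain finitely many functions $v_s\ge0$ with $\sum_sv_s\le1$ and
$$\sum_{c\in\mathcal C_i}\mathbb E\Big[\mathbf 1_E\Big|\sum_sv_s(X_s)\mathbf 1_c(X_s)-\pi(c)\Big|\Big]<2^{-i}.$$
Replace each $v_s$ by its $\mu$-average on the cells of $\mathcal C_m$, with value zero on null cells. For large $m$ this is a plan $v^{(m)}\in\mathcal V_m$, and $v_s^{(m)}\to v_s$ in $L^1(\mu)$.

In the definition of $D$, the inner sum at each level up to $i$ is at most the inner sum at level $i$. At every other level it has expectation at most 2. By Birkhoff's theorem,
$$\limsup_m\mathbb E[\mathbf 1_ED(v^{(m)};Z_0)]\le3\cdot2^{-i}.$$

**Step 4: conclusion.** Since $i$ is arbitrary, Lemma 9(2) gives $\mathbb E[\mathbf 1_ED(\bar v;Z_0)]\to0$. This proves the claim for $k=1$. For fixed $s$ and $i$, it also gives $W_s^{n,\infty}\le\pi(\mathcal C_i(X_s))+o(1)$ in probability on $E_0$. On $\{p=\infty\}$, parts 3 and 4 of Lemma 10 show that $\pi(\mathcal C_i(X_s))\to0$ as $i\to\infty$. So each fixed weight tends to zero in probability on $E_0$, and the claim holds for all $k$. ∎

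When points repeat, the argument of Blum and Hanson [7] applies within each residue class. For fixed $d$, let $\pi_r(A)$ be the upper frequency of $A$ along the times $t\equiv r\pmod d$. It is almost surely a limit, equal to $\mathbb P(X_r\in A\mid\mathcal I_d)$.

**Proposition 12.** *Let $1\le r\le d$, and suppose that $L\cap(r+d\mathbb Z)$ is infinite. Then, for all $c\in\mathcal C$ and $k\ge1$,*
$$\sum_{s\ge k,\ s\equiv r}W_s^{n,d}\mathbf 1_c(X_s)\to\pi_r(c)\quad\text{in probability on }\{p=d\}.$$

*Proof.* Put $\xi=\mathbf 1_{\{p=d\}}(\mathbf 1_c(X_r)-\pi_r(c))$ and $g=\mathbb E[\xi\mid\mathcal T]$. By Lemma 10(2), there are functions $h_s$ with $g=\lim h_s(X_s)$, and so $g\circ\Theta^d=\lim h_s(X_{s+d})$.

On $\{p=d\}$ these two limits agree, because $X_s=X_{s+d}$ infinitely often. Elsewhere both vanish. Hence $g$ is $\Theta^d$-invariant, and $g=\mathbb E[\xi\mid\mathcal I_d]=0$. It follows that
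$$\big|\mathbb E[\xi\cdot\xi\circ\Theta^{jd}]\big|\le\big\|\mathbb E[\xi\mid\mathcal F_{jd}]\big\|_1\to0.$$
Expanding the square shows that the averages of $\xi\circ\Theta^{jd}$ over any finite sets of size tending to infinity converge to zero in $L^2$. The terms $s<k$ have total weight tending to zero. ∎

## 6 Generalization to all Markov chains

Let $\mathbb P$ now be the law of an arbitrary Markov chain such that $(\mathbb X,L)$ satisfies SUV. Define
$$q_T(B)=\frac1T\sum_{t\le T}\mathbb P(t\text{ fresh},\ X_t\in B),\qquad F_n(B)=\frac1n\big|\{t\in(n,2n]:\ t\text{ fresh},\ X_t\in B\}\big|.$$
Then $\mathbb EF_n(B)\le2q_{2n}(B)$. The first lemma follows the partition refinement arguments of [4, 5].

**Lemma 13.** *We have $\lim_{\delta\to0}\limsup_T\sup_{\lambda(B)\le\delta}q_T(B)=0$.*

*Proof.* Otherwise there are $\epsilon>0$, times $T_j\to\infty$ and sets $B_j$ with $\lambda(B_j)\le2^{-j}$ and $q_{T_j}(B_j)>3\epsilon$. Each $q_T$ is absolutely continuous with respect to $\lambda$. After passing to a subsequence, the disjoint sets $A_j=B_j\setminus\bigcup_{i>j}B_i$ therefore satisfy $q_{T_j}(A_j)>2\epsilon$.

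Choose $i_j$ so that, with probability at least $1-\epsilon$, the partition $\mathcal C_{i_j}$ separates the distinct points among $X_1,\dots,X_{T_j}$. Cut each $A_j$ by $\mathcal C_{i_j}$, and add the complement of $\bigcup_jA_j$ to form a partition $\mathcal P$. On the separation event, every fresh $t\le T_j$ with $X_t\in A_j$ is counted by $U_{T_j}(\mathcal P)$. So $\mathbb EU_{T_j}(\mathcal P)\ge\epsilon T_j$, which contradicts SUV. ∎

If $q_T(\mathcal X)\to0$, then AC1NN is weakly universally consistent, since it errs only at fresh times. We exclude this case from now on. A stationary regime must then exist.

**Lemma 14.** *There are an invariant probability $\mu\ll\lambda$ and a measurable set $C$ with the following properties.*

1. *$q_T(\mathcal X\setminus C)\to0$.*
2. *The events $G_k=\{X_k\in C\}$ increase, up to null sets, to $G=\bigcup_kG_k$.*
3. *On $\mathcal F_k$, the measure $\mathbb P(G_k\cap\cdot)$ is absolutely continuous with respect to $\mathbb P_\mu$.*

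*Proof.* Since $\lambda P\le2\lambda$, the kernel acts on densities as a positive contraction of $L^1(\lambda)$. The stochastic ergodic theorem [14, Section 3.4] states that the Cesàro averages of such an operator, applied to an integrable function, converge in measure to an integrable invariant function. So the densities $a_T$ of $\frac1T\sum_{t\le T}\mathrm{Law}(X_t)$ converge in $\lambda$-measure to an invariant $a\ge0$.

Put $C=\{a>0\}$. For each $\gamma>0$,
$$q_T(\mathcal X\setminus C)\le\gamma+q_T(\{a_T>\gamma\}\setminus C),$$
and the last term tends to zero by Lemma 13. This gives the first property. It also gives $\lambda(C)>0$, by the case we excluded.

Let $\mu$ be the normalization of $a\lambda$. It is equivalent to $\lambda$ restricted to $C$. Invariance gives $P(x,C)=1$ for $\mu$-almost every $x$, which proves the second property. The law of $X_k$ on $G_k$ is absolutely continuous with respect to $\mu$, and the Markov property gives the third. ∎

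Consequently, a tail property that holds $\mathbb P_\mu$-almost surely also holds $\mathbb P$-almost surely on $G$. This applies to the convergence of frequencies, to the eventual equality $p_n=p$, and to Lemma 10(4).

**Lemma 15.** *Let $A$ be measurable, and let $H$ be the event that $G$ holds and $X_s\in A$ for only finitely many $s\in L$. Then $\mathbb E[\mathbf 1_HF_n(A)]\to0$.*

*Proof.* Apply SUV to the partition formed by $\mathcal X\setminus A$ and the sets $A\cap c$ with $c\in\mathcal C_i$. Consider a fresh time $t$ with $X_t\in A$. Either it is counted by $U_{2n}$, or $X_t\in\mathcal C_i(y)\setminus\{y\}$ for some labeled point $y\in A$. On $H$ there are finitely many such $y$. By Lemma 10(4), the upper density of times of the second kind tends to zero as $i\to\infty$. Conclude by Fatou's lemma and dominated convergence. ∎

**Proposition 16.** *Write $W(B)=\sum_sW_s\mathbf 1_B(X_s)$ for the weights of epoch $(n,2n]$.*

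1. *For each $c\in\mathcal C$, $\ (F_n(c)-W(c))^+\to0$ in probability on $G$.*
2. *For all $k$ and $\epsilon>0$, there is $\delta>0$ such that $\lambda(B)\le\delta$ implies*
$$\limsup_n\mathbb P\Big(G_k,\ \sum_{s\ge k}W_s\mathbf 1_B(X_s)>\epsilon\Big)\le\epsilon.$$

*Proof.* Fix $k$. In the learned weights, omitting the steps on $Z_{k-1},\dots,Z_1$ changes the weight vector by at most $mk\eta\sqrt m=km^{-3/2}$ in $\ell^1$ norm. So, for every $d\le\infty$, the sum $\sum_{s\ge k}W_s^{n,d}\mathbf 1_B(X_s)$ is within a deterministic $o(1)$ of an $\mathcal F_k$-measurable variable. By Lemma 14(3), statements in $\mathbb P_\mu$-probability about these sums transfer to $\mathbb P$ on $G_k$.

**Second claim.** Choose $\bar d$ with $\mathbb P(G,\ \bar d<p<\infty)\le\epsilon/2$. Add the sums above over $d\in\{1,\dots,\bar d,\infty\}$. By Lemma 9(1), the total has $\mathbb P_\mu$-expectation at most $(\bar d^2+4)\mu(B)$. Since $p_n=p$ eventually on $G$, the claim follows from Markov's inequality, Lemma 14(3) and $\mu\ll\lambda$.

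**First claim on $\{p=\infty\}$.** On $G_k\cap\{p=\infty\}$, the points $X_t$ with $t\ge k$ are almost surely distinct. So all but finitely many times are fresh, and $F_n(A)\to\pi(A)$ almost surely for each $A$. By Lemma 15, $\mathrm{Hit}(A)$ holds $\mathbb P$-almost surely on $G\cap\{p=\infty\}$.

On $\mathcal T$, the measure $\mathbb P(G\cap\{p=\infty\}\cap\cdot)$ has a density with respect to $\mathbb P_\mu$. Let $E_0\subset\{p=\infty\}$ be the set where this density is positive. Then $E_0$ satisfies the hypothesis of Proposition 11, and it contains $G\cap\{p=\infty\}$ up to a $\mathbb P$-null set. Transferring that proposition gives $W(c)\ge\pi(c)-o(1)$ in probability on $G_k\cap\{p=\infty\}$, for every $k$.

**First claim on $\{p=d\}$, $d<\infty$.** Let $R$ be the set of residue classes modulo $d$ that contain infinitely many elements of $L$. Transferring Proposition 12 gives
$$W(c)\ge\max_{r\in R}\pi_r(c)-o(1) \tag{3}$$
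in probability on $G\cap\{p=d\}$, where an empty maximum is zero.

View $\pi_r$ as a point of $[0,1]^{\mathcal C}$. By Lemma 10(1), there is a measurable map $\psi$ with $\pi_t=\psi(X_t)$ for all $t$, $\mathbb P_\mu$-almost surely. The same holds for all large $t$, $\mathbb P$-almost surely on $G$.

Suppose that $\pi_r\notin\{\pi_{r'}:r'\in R\}$. Some set $O$ of a fixed countable base of $[0,1]^{\mathcal C}$ then contains $\pi_r$ and none of these $\pi_{r'}$. The set $\psi^{-1}(O)$ contains $X_t$ for all large $t\equiv r$, and it receives only finitely many labels. Apply Lemma 15 to each of these countably many sets. It shows that such a class $r$ contributes $o(1)$ in probability to $F_n(c)$.

Every other class contributes at most $\frac1d\max_{r'\in R}\pi_{r'}(c)+o(1)$. Sum over the $d$ classes and compare with (3). ∎

*Proof of Theorems 3 and 4.* By Proposition 1, it suffices to prove that AC1NN is weakly universally consistent under SUV. By Lemma 14(1), the event $G^c$ contributes $o(n)$ fresh times to an epoch in expectation. We may therefore work on $G$.

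**Step 1: neighbors are close.** Fix $r'>0$ and $j$, and put $r=2^{-j-1}r'$. Let $B_i$ be the union of the cells of $\mathcal C_i$ with diameter greater than $r$. Then $B_i\downarrow\emptyset$. Each cell $c$ holds at least $2nW(c)$ tickets. Assigning pairs within the cells outside $B_i$, we can apply Lemma 8 with
$$b\le nF_n(B_i)+n\sum_{c\in\mathcal C_i}(F_n(c)-W(c))^++2^i.$$
Let $n$, then $i$, then $j$ tend to infinity, and use Proposition 16(1) and Lemma 13. On $G$, the expected number of fresh times that fail to spend a ticket at distance less than $r'$ is $o(n)$.

**Step 2: neighbors lie in the same cell.** Fix a countable measurable partition $\mathcal P$. Call a fresh time $t$ *wrong* if it finds no ticket or if $X_{\phi(t)}\notin\mathcal P(X_t)$.

Fix $\epsilon>0$, and choose $k$ with $\mathbb P(G\setminus G_k)\le\epsilon$. Take $\delta$ from Proposition 16(2), small enough that $\limsup_Tq_T(B)\le\epsilon$ whenever $\lambda(B)\le\delta$.

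By inner regularity, there are finitely many closed sets, contained in distinct cells of $\mathcal P$, whose union has measure greater than $1-\delta$. Remove from each the points within distance $r_0$ of the others. For small $r_0>0$, the complement $B$ of what remains still has $\lambda(B)\le\delta$.

Let $r'<r_0$. Every wrong time is of one of the following four kinds. For each we bound the expected number of such times on $G_k$.

- It spends no ticket at distance less than $r'$. Step 1 gives the bound $o(n)$.
- It has $X_t\in B$. The bound is $2\epsilon n+o(n)$.
- It has $\phi(t)\ge k$ and $X_{\phi(t)}\in B$. Periodic weights are at least $1/n$, and at most $m$ learned weights are nonzero. So there are at most $3n\sum_{s\ge k}W_s\mathbf 1_B(X_s)+m$ such tickets. Proposition 16(2) gives the bound $4\epsilon n+o(n)$.
- It has $0<\rho(X_t,X_s)<r'$ for some $s<k$. For small $r'$, Lemma 10(4) gives the bound $\epsilon n+o(n)$.

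Since $\epsilon$ is arbitrary, an epoch contains $o(n)$ wrong times in expectation. Summing over the epochs gives $o(T)$ wrong times up to time $T$, in expectation.

**Step 3: general values.** As in [4], take a dense sequence $(y^i)$ in $\mathcal Y$, and partition $\mathcal X$ according to the first $i$ with $\ell(y^i,f^*(x))<\epsilon$. After time 1, the loss at a time that is not wrong is at most $2c_\ell\epsilon$. Hence $\limsup_T\mathbb E\mathcal L_T(f^*)\le2c_\ell\epsilon$ for every $\epsilon>0$. ∎

## 7 Beyond Markov chains

*Proof of Theorem 6.* Suppose first that $L$ has density one. Under SUV, the subsequence $(X_s)_{s\in L}$ satisfies WSMV. The rule 2C1NN is weakly universally consistent under every WSMV process [4]. Run it on this subsequence, and predict arbitrarily at the other times. Together with Proposition 1, this proves both statements.

Suppose now that $\mathbb N\setminus L$ has upper density $\kappa>0$.

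**No rule is optimistically universal.** Choose $s_1<s_2<\cdots$ in $L$ with density zero. For $e\in\{0,1\}$ and $z\in(0,1]^{\mathbb N}$, define a process as follows. Put $X_t=0$ for $t\in L\setminus\{s_i:i\ge1\}$, and $X_{s_i}=z_i$ for $i\equiv e\pmod2$. Let all other inputs be independent and uniform.

This process is weakly learnable. It suffices to memorize the value at $0$, and to train a universally consistent histogram rule [9, Chapter 6] on the points $X_{s_i}$ with $i\not\equiv e$.

Consider the target equal to $0$ at $0$, to $e$ on $\{z_i:i\ge1\}$, and to $1-e$ elsewhere. Draw the $z_i$ independently and uniformly. The law of the inputs then does not depend on $e$, and the label at time $s_i$ is almost surely $i$ modulo 2. So the observations have the same law for both values of $e$, while every hidden label equals $1-e$.

For any rule, the two expected losses therefore sum to at least $|[1,T]\setminus L|/T$. By dominated convergence, the rule fails for some fixed $(e,z)$.

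**SUV is not sufficient.** Choose $0=T_0<T_1<\cdots$ so that $(T_{n-1},T_n]$ contains at least $\kappa T_n/2$ unlabeled times. Let $j(n)$ take each positive integer value infinitely often. Using binary digits, write a point as $x=(x^0,x^1,x^2,\dots)$, with $x^0\in\{0,1\}^{\mathbb N}$ and $x^n\in\mathbb F_2^{j(n)}$. Let $[x]_n$ be the first $j(n)$ bits of $x^0$.

Draw independent uniform vectors $V_n\in\mathbb F_2^{j(n)}$. Given these, draw the $X_t$ independently and uniformly, subject to the constraints
$$X_t^n=[X_t]_n+V_n\quad\text{if }t\in L,\ t\le T_n,\qquad\qquad[X_t]_n=V_n\quad\text{if }t\in(T_{n-1},T_n]\setminus L.$$
Every $X_t$ is uniform.

For large $s\in L$, any fixed finite set of digits of $X_s$ is independent of any fixed finite set of inputs. By approximation, $\mathbb P(H,\ X_s\in A)\to\mathbb P(H)\lambda(A)$ along $L$, for all measurable $A$ and all events $H\in\sigma(\mathbb X)$. Taking for $H$ the event that $A$ receives no label gives $\mathbb P(H)\lambda(A)=0$. So SUV holds by Lemma 2.

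Suppose that the pair is weakly learnable, and apply Lemma 7 with $\epsilon=\kappa/8$. Fix $j\ge1$ with $2^{-j}\le\delta$, and let $n\to\infty$ with $j(n)=j$. Put $A_n=\{x:x^n=0\}$, which has measure $2^{-j}$. For $v\in\mathbb F_2^j$, put $B_v=\{x:[x]_n=v\}$. These $2^j$ sets do not depend on $n$.

Up to time $T_n$, the revealed labels of $A_n$ are those of $B_{V_n}$. All unlabeled inputs in $(T_{n-1},T_n]$ belong to $B_{V_n}$. So, under the target $\mathbf 1_{A_n}$, the number of these inputs at which the rule predicts $0$ is at most $T_n\sum_v\mathcal L_{T_n}(\mathbf 1_{B_v})$. By consistency, this is $o(T_n)$ in expectation.

Each of these inputs has true label $0$ with probability at least $1/2$. Hence $\mathbb E\mathcal L_{T_n}(\mathbf 1_{A_n})\ge\kappa/4-o(1)$, which contradicts Lemma 7. ∎

## 8 Conclusion

For Markov chains, weak universal learning needs only that almost all inputs fall in cells that have already received a label, and one rule needs nothing more. This holds however sparse the labels are. For general processes, losing a positive fraction of the labels destroys both conclusions.

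We have not characterized strong learnability, or decided whether a strongly optimistically universal rule exists for Markov chains. Theorem 5 shows that the partition condition does not answer the first question, and suggests a link with pointwise ergodic theorems along subsequences. Noisy labels and stationary processes that are not Markov also remain to be treated.
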